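# A short analysis of hierarchical clustering in relaxed metric spaces and its tightness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agglomerative hierarchical clustering builds each level by clustering the weighted centers of the level below. The main theorem of Cai, Zhang, Tung, Dai and Hao bounds the error that one level passes to the next, for any β-approximate clustering algorithm in any α-relaxed metric space. In this paper, we prove that theorem, with its original constants, by one chain of four inequalities and no lemmas. The inequalities go back to Guha et al., and the simplification is to apply them directly to the ancestors of each data point. We also show that the bound is tight when centers must be input points and the lower level costs no more than the optimum for the new level. As a consequence, no linear proof, in a sense that we define, uses fewer triangle inequalities than our three.

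## 1. Introduction

Clustering represents a data set by a few centers. Hierarchical clustering does so at several granularities, each cluster being a union of clusters from the level below. A natural construction clusters the data, weights each center by the number of points it represents, and repeats on the weighted centers. Since each round sees only a summary of the data, errors may accumulate.

Cai et al. [3] quantified this effect for distances that satisfy the triangle inequality up to a factor $\alpha$. Suppose that level $i$ is computed from level $i-1$ by a $\beta$-approximate algorithm. Let $H_i$ be the total distance from the data points to their ancestors on level $i$, and let $\mathrm{OPT}$ be the optimal cost with as many centers as that level has. Their Theorem 1, which they identify as their core result, states that

$$\frac{H_i}{\mathrm{OPT}}\le 2\alpha^3\beta+(2\alpha^3\beta+\alpha)\frac{H_{i-1}}{\mathrm{OPT}}.$$

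Their proof passes through two lemmas. It estimates the optimum of the intermediate weighted instance, regroups triple sums over descendant sets and nearest-center cells, and converts between two notions of cost.

In this paper, we attach four points to each data point and keep them fixed throughout. Every sum then runs over the original data, so nothing has to be regrouped or reassigned. Our contributions are the following.

- We prove the theorem in one chain of four inequalities. The same chain covers centers chosen anywhere in the space and centers restricted to the input.
- For unrestricted centers, deleting one line improves $2\alpha^3$ to $\alpha^2$.
- We show that both bounds are tight for $0<H_{i-1}/\mathrm{OPT}\le 1$, and that a linear proof covering restricted centers needs three triangle inequalities.

The gain over earlier proofs is one of structure, and we claim no new geometric idea. Measured only by the number of triangle inequalities, our proof ties with the argument of Guha et al. [6,7]. The last item shows that no linear proof can improve on that count.

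Section 2 discusses earlier work and Section 3 fixes the definitions. Section 4 contains the whole proof. Section 5 specializes it to k-median and k-means, Section 6 establishes tightness, and Section 7 concludes.

## 2. Related work

Among the studies on hierarchical clustering with guarantees, Dasgupta [5] treated k-center and Plaxton [10] treated k-median. Lin et al. [8] gave a general approach through incremental approximation. These methods produce a level of every size, whereas Cai et al. [3] build only selected levels.

The analysis of reclustering weighted centers is due to Guha et al. [6,7], who studied metric k-median on data streams. It has three parts: restricting centers to the input loses a factor 2, a good solution for the data gives a good solution for the summary, and a solution for the summary transfers back to the data. Ailon et al. [1] carried this approach over to k-means.

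Mazzetto et al. [9] describe a summary by a map from data points to representatives, and prove separate transfer and restriction lemmas for metric and squared metric costs. They also note that the factor 2 disappears for unrestricted k-median centers. For Euclidean k-means with unrestricted centers, Curtin et al. [4] use a short chain of triangle inequalities in Wasserstein distance. Both works bound the cost of assigning each data point to its nearest final center.

We borrow two devices from this literature. One is to sum over data points in place of weighted centers [6,9]. The other is to move an optimal center to its nearest input point [3,6,9]. No result of these papers is used in Section 4.

## 3. Preliminaries

For $\alpha\ge1$, a distance $d$ on a space $X$ is an *$\alpha$-relaxed metric* if it satisfies the metric axioms with the triangle inequality replaced by

$$d(x,z)\le\alpha\big(d(x,y)+d(y,z)\big).\tag{1}$$

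The cost of a center set $S$ on a finite set $P\subseteq X$ with weights $w$ is

$$C(S,P)=\sum_{y\in P}w_y\min_{c\in S}d(y,c).$$

Two conventions for *admissible* centers occur in [3]. *Free* centers may be any points of $X$, as in its Section 3. *Restricted* centers must belong to $P$, as in its Section 5.1. We allow either. An algorithm is *$\beta$-approximate* if, given $k$ and $P$, it returns $k$ admissible centers whose cost is at most $\beta\,C(S,P)$ for every admissible set $S$ of at most $k$ centers.

A hierarchy on a finite data set $D\subseteq X$ has levels $L_1=D,L_2,\dots,L_h$ of decreasing sizes $s_1,\dots,s_h$. The weight of a point on a level is its number of descendants in $D$, and the points of $L_1$ have weight 1. Level $L_i$ is the output $A_{i-1}(s_i,L_{i-1})$ of a $\beta_{i-1}$-approximate algorithm. The parent of a point of $L_{i-1}$ is a nearest point of $L_i$.

Table 1 lists the remaining notation. If $\mathrm{OPT}_{s_i}=0$, bounds on $\gamma_i$ are read with the denominator cleared.

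**Table 1.** Notation.

| Symbol | Meaning |
|---|---|
| $H_i$ | Sum over $x\in D$ of the distance from $x$ to its ancestor on $L_i$ |
| $\mathrm{OPT}_k$ | Optimal cost of $k$ admissible centers on $D$ |
| $\gamma_i$ | The ratio $H_i/\mathrm{OPT}_{s_i}$ |

## 4. A direct analysis of the hierarchical clustering framework

We first prove the main theorem and then derive the guarantee for the whole framework.

**Theorem 1** (Cai et al. [3]). *With free or restricted centers, for every $1<i\le h$,*

$$\gamma_i\le2\alpha^3\beta_{i-1}+(2\alpha^3\beta_{i-1}+\alpha)\frac{H_{i-1}}{\mathrm{OPT}_{s_i}}.$$

**Proof.** Write $\beta=\beta_{i-1}$. For $x\in D$, let

- $p_x$ and $q_x$ be its ancestors on $L_{i-1}$ and $L_i$;
- $o_x$ be its center in a fixed optimal $s_i$-clustering of $D$;
- $r_x$ be the point of $L_{i-1}$ nearest to $o_x$, with ties broken by a fixed order.

The weighted set $L_{i-1}$ is just the list $(p_x)_{x\in D}$, on which the algorithm pays $\sum_x d(p_x,q_x)$. The points $r_x$ form at most $s_i$ admissible centers, which cost at most $\sum_x d(p_x,r_x)$ on this list. Hence

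$$
\begin{aligned}
H_i&\le\alpha H_{i-1}+\alpha\sum_x d(p_x,q_x)
&&\text{by (1) for }x,p_x,q_x\\
&\le\alpha H_{i-1}+\alpha\beta\sum_x d(p_x,r_x)
&&\text{by }\beta\text{-approximation}\\
&\le\alpha H_{i-1}+2\alpha^2\beta\sum_x d(p_x,o_x)
&&\text{by (1) for }p_x,o_x,r_x\text{, as }d(o_x,r_x)\le d(o_x,p_x)\\
&\le\alpha H_{i-1}+2\alpha^3\beta\,(H_{i-1}+\mathrm{OPT}_{s_i})
&&\text{by (1) for }p_x,x,o_x.
\end{aligned}
$$

Divide by $\mathrm{OPT}_{s_i}$. ∎

The proof does not require $o_x\in D$, so it also compares a restricted algorithm with the free optimum.

With free centers, the points $o_x$ are themselves admissible. We may then put $o_x$ in place of $r_x$ in the second line and delete the third, which gives

$$H_i\le\alpha H_{i-1}+\alpha^2\beta_{i-1}\,(H_{i-1}+\mathrm{OPT}_{s_i}).\tag{2}$$

The next corollary follows by substitution in Theorem 1 and (2).

**Corollary 1.** *If $H_{i-1}\le\mathrm{OPT}_{s_i}$, then $\gamma_i\le4\alpha^3\beta_{i-1}+\alpha$. If the centers are also free, then $\gamma_i\le2\alpha^2\beta_{i-1}+\alpha$.*

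The framework of [3] enforces this hypothesis with an estimator that supplies lower bounds on the optimal costs. It does not matter for the analysis which certified size is selected.

**Algorithm 1.** Hierarchical clustering framework [3]

1. Set $L_1=D$ and $i=1$.
2. While $|L_i|>1$:
   - Ask the estimator for a size $s_{i+1}\ge1$ certified to satisfy $\mathrm{OPT}_{s_{i+1}}\ge H_i$. If none is returned, set $s_{i+1}=1$.
   - Set $L_{i+1}=A_i(s_{i+1},L_i)$, compute its weights and $H_{i+1}$, and increase $i$ by 1.

**Theorem 2** (Cai et al. [3]). *If Algorithm 1 ends with $h\ge3$ levels, then $\gamma_i\le4\alpha^3\beta_{i-1}+\alpha$ for $1<i<h$, and*

$$\gamma_h\le8\alpha^6\beta_{h-1}\beta_{h-2}+\alpha^4(2\beta_{h-1}+4\beta_{h-2})+2\alpha^3\beta_{h-1}+\alpha^2.$$

*If it ends with $h=2$, then $\gamma_2\le2\alpha^3\beta_1$.*

**Proof.** For $1<i<h$ the size $s_i$ was certified, so Corollary 1 applies. At the top, $H_{h-1}\le(4\alpha^3\beta_{h-2}+\alpha)\mathrm{OPT}_1$ because $\mathrm{OPT}_{s_{h-1}}\le\mathrm{OPT}_1$. Insert this in Theorem 1 and expand. For $h=2$, insert $H_1=0$. ∎

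## 5. Two case studies

We evaluate Corollary 1 on the intermediate levels $1<i<h$ of Algorithm 1.

### 5.1. k-Median clustering

Here $\alpha=1$. For each fixed $\epsilon>0$, Arya et al. [2] give a polynomial-time $(3+\epsilon)$-approximation for metric k-median with a prescribed finite set of candidate centers. Taking the current level as the candidate set gives the ratio $13+O(\epsilon)$ of [3].

Taking all of $D$ as the candidate set on every level is the free convention with $X=D$. The optima on $D$ are unchanged, and the ratio becomes $7+O(\epsilon)$.

### 5.2. k-Means clustering

Squared Euclidean distance has $\alpha=2$, since $\|a+b\|^2\le2\|a\|^2+2\|b\|^2$, and the centers are free. A level computed with ratio $\beta$ therefore has $\gamma_i\le8\beta+2$. For the values $\beta=10$ and $\beta=1+\epsilon$ used in [3], this gives $82$ and $10+O(\epsilon)$ in place of $322$ and $34+O(\epsilon)$.

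## 6. Tightness of the analysis

This section is not needed for the proofs above. It shows that the chain in Theorem 1 has no slack. The examples concern a single step of the hierarchy, and we do not claim that Algorithm 1 produces their lower level.

**Theorem 3.** *Fix $\alpha,\beta\ge1$ and $0<t\le1$. Under each convention there is a sequence of three-level hierarchies in finite $\alpha$-relaxed metric spaces, with $L_3$ a $\beta$-approximate solution for $L_2$, such that $H_2/\mathrm{OPT}_{s_3}\to t$ and*

$$\gamma_3\to\begin{cases}\alpha t+2\alpha^3\beta(1+t)&\text{with restricted centers},\\ \alpha t+\alpha^2\beta(1+t)&\text{with free centers}.\end{cases}$$

**Proof.** Let $m\ge4$, $u=\alpha(1+t)$ and $v=2u-t$. A parameter $Q\in[u,2\alpha\beta u]$ will be chosen below. The space $X=D$ consists of points $o,q,p_1,\dots,p_m$ and groups $G_1,\dots,G_m$ of $m$ points each. Table 2 gives the distances between distinct points.

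**Table 2.** Distances in the tight example, for $j\ne k$.

| Pair | Distance |
|---|---|
| within $G_j\cup\{p_j\}$ | $t$ |
| $o$ and $G_j$ | $1$ |
| $o$ and $p_j$ | $u$ |
| $G_j$ and $G_k$ | $2\alpha$ |
| $G_j$ and $p_k$ | $v$ |
| $p_j$ and $p_k$ | $2\alpha u$ |
| $q$ and $p_j$ | $Q$ |
| $q$ and $G_j\cup\{o\}$ | $\alpha(t+Q)$ |

We first verify (1), noting that $t\le1\le u\le2\alpha\le v\le2\alpha u$. A triangle whose two longest sides are equal needs no check. The other triangles avoiding $q$ have sides

$$(1,1,2\alpha),\ (t,1,u),\ (u,u,2\alpha u),\ (t,v,2\alpha u),\ (v,v,2\alpha u),\ (1,u,v),\ (t,2\alpha,v).$$

In the first four, the longest side satisfies (1) with equality. The fifth follows from the fourth. For the last two,

$$\alpha(1+u)-v=\alpha(\alpha-1)+(\alpha-1)^2t\ge0,\qquad \alpha(t+2\alpha)-v=(\alpha-1)(2\alpha-t)\ge0.$$

In a triangle containing $q$, both sides at $q$ lie in $[Q,\alpha(t+Q)]$ and the third lies in $[t,2\alpha Q]$, so (1) holds again.

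Take $L_2=\{p_1,\dots,p_m,q\}$ and $L_3=\{q\}$. The points of $G_j$ have parent $p_j$, and we give $o$ the parent $p_1$. Then

$$H_2=tm^2+u,\qquad H_3=\alpha(t+Q)m^2+O(m).$$

On $D$, the center $o$ costs $m^2+O(m)$, and every center is at distance at least 1 from $m-1$ whole groups. Thus $\mathrm{OPT}_1=m^2+O(m)$. As $m\to\infty$, we obtain $H_2/\mathrm{OPT}_1\to t$ and $\gamma_3=\alpha(t+Q)+O(1/m)$.

It remains to choose $Q$ so that $q$ is $\beta$-approximate on $L_2$. Each $p_j$ has weight at least $m+1$, their total weight is $W=m^2+m+1$, and the center $q$ costs $WQ$.

*Restricted centers.* Put $Q=2\alpha\beta u(1-2/m)$. Each $p_j$ costs at least $2\alpha u(m^2-1)$. This is at least $WQ/\beta$, because $W(1-2/m)\le m^2-1$.

*Free centers.* Put $Q=\beta u$. The center $o$ costs at least $Wu=WQ/\beta$. A center in $G_j\cup\{p_j\}$ costs at least $v(m^2-1)\ge\frac32u(m^2-1)\ge Wu$, using $t\le u/2$ and $m\ge4$.

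In both cases $\alpha(t+Q)$ has the stated limit. ∎

The example also limits how far the proof can be shortened. Fix $\beta$, and consider $\beta$-approximate steps with restricted centers, $\mathrm{OPT}_{s_i}>0$ and $H_{i-1}\le\mathrm{OPT}_{s_i}$. A *linear proof with $k$ triangle inequalities* is a finite system of non-strict linear inequalities in unknowns $y_1,\dots,y_N$ with three properties:

1. In $k$ of the inequalities the coefficients, including constant terms, are affine in $\alpha$. The other inequalities do not depend on $\alpha$.
2. Every such step in an $\alpha$-relaxed metric space yields a solution with $y_1=\gamma_i$.
3. For every $\alpha\ge1$, the system bounds $y_1$ from above.

Our proof gives such a system with $k=3$. Its unknowns are the sums of distances that it mentions, divided by $\mathrm{OPT}_{s_i}$.

**Corollary 2.** *Every linear proof has $k\ge3$.*

**Proof.** For each $\alpha$, the maximum of $y_1$ is attained on a minimal face of the solution polyhedron. By Cramer's rule it is zero or, up to sign, a quotient of two minors of the augmented coefficient matrix. There are finitely many minors, each a polynomial in $\alpha$ of degree at most $k$. A nonzero polynomial is bounded away from zero for large $\alpha$, so the maximum is $O(\alpha^k)$. By Theorem 3 with $t=1/2$, it is at least $3\alpha^3\beta$. ∎

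## 7. Conclusion

The main theorem of Cai et al. follows from three triangle inequalities and one use of the approximation guarantee, all summed over the original data. With restricted centers, the bound is tight for $0<H_{i-1}/\mathrm{OPT}_{s_i}\le1$, and no linear proof uses fewer triangle inequalities. With free centers, two suffice and the constant improves.
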